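# Planar Networks, Nonnegative Matchgates, and M-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cost of a perfect matching in a network, regarded as a function of the set of terminals used, is an M-convex function on a jump system. Its counting analogue satisfies the matchgate identities when the network is drawn in a disk with its terminals on the boundary. For bipartite planar networks, such identities and nonnegativity are known to characterize the functions that occur.

This paper determines for which numbers of terminals the same holds without bipartiteness. With at most five terminals, every nonnegative matchgate comes from a planar network with positive weights, and the cost functions of planar networks are characterized by a cyclic exchange axiom. Both statements fail for six or more terminals. Moreover, for every $m$ there is a nonnegative matchgate on $6m$ terminals all of whose planar realizations involve cancellation exponential in $m$.

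## 1 Introduction

Jump systems [2] and M-convex functions on them [15] abstract the exchange of alternating paths between subgraphs. Kobayashi, Murota, and Tanaka [11] proved that M-convexity survives aggregation, convolution, composition, and transformation by networks. Thus a network assembled from M-convex pieces induces an M-convex function on its terminals. The converse problem is to recognize the functions that are induced by networks of the simplest pieces, namely vertices and edges.

We study this problem for perfect matchings in networks drawn in a disk. It has a minimization version, with costs on the edges, and a counting version, with weights. Table 1 lists known answers. In the counting version they consist of quadratic identities, together with nonnegativity if the weights are required to be positive.

Table 1: Functions induced by planar networks.

| Networks | Characterization |
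|---|---|
| Bipartite, positive weights | Plücker relations and nonnegativity [16], [13] |
| Bipartite, costs | Positive tropical Plücker relations [1], [18] |
| Ferromagnetic Ising networks | Nonnegative orthogonal Grassmannian, after taking the closure [7] |
| General, weights of either sign | Matchgate identities [19], [3] |

The table suggests that general planar networks with positive weights should give exactly the nonnegative solutions of the matchgate identities.

Our first result (Theorem 6) confirms this for at most five terminals. Our second result (Theorem 10) is its counterpart for costs: on at most five terminals, a function is induced by a planar network if and only if it satisfies a cyclic exchange axiom. In both theorems a bounded number of vertices suffices.

Our third result (Theorem 12) is that both characterizations fail from six terminals on. The counterexample is a $6\times 6$ integer skew-symmetric matrix whose principal Pfaffians are all nonnegative. Direct sums of it are exponentially far from every positively weighted planar network (Theorem 13). We also observe that no condition on a bounded number of variables characterizes planar cost functions in general (Proposition 14). We do not obtain a characterization for six or more terminals.

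The closest earlier results on few terminals concern other questions. Rincón [17] proved that valuated even delta-matroids on at most five elements are representable, with no sign condition. Kazda, Kolmogorov, and Rolínek [9] found an even delta-matroid on six elements that is not realized by the matchings of any graph. Cai and Liu [4] studied nonnegative matching gadgets with four terminals, not necessarily planar. Eppstein and Vazirani [6] constructed small planar replacement networks for three terminals.

A word on the methods is in order. The positive results use the removal of a bridge between adjacent terminals, a technique from total positivity [13]. The obstruction comes from switching alternating paths, as in graphical condensation [12], windability [14], and strong base orderability [9], [10]. The new point is that a nonnegative matchgate can exclude every noncrossing system of such paths. One limit argument is postponed to Section 7.

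## 2 Definitions and Exchange Axioms

Put $[k]=\{1,\dots,k\}$. We write small sets as strings, such as $13$ for $\{1,3\}$, and denote symmetric difference by $\triangle$. The sets $\{i,i+1\}$ and $\{k,1\}$ are called *adjacent pairs*.

A *planar network* $G$ is a finite graph drawn inside a disk, together with terminals $1,\dots,k$ in cyclic order on the boundary. Each terminal is joined to at most one vertex by a *terminal edge*, and no two edges cross. Terminals are not counted as vertices. A *perfect matching* $M$ covers each vertex exactly once, and $\partial M\subseteq[k]$ is the set of terminals that it uses. We assume that a perfect matching exists. For weights $w$ and real costs $c$ on the edges, define
$$
Z_{G,w}(S)=\sum_{\partial M=S}\ \prod_{e\in M}w(e),\qquad
g_{G,c}(S)=\min_{\partial M=S}\ \sum_{e\in M}c(e),
$$
where an empty minimum is $+\infty$. A function $Z_{G,w}$ with $w>0$ is called *positively realizable*, and a function $g_{G,c}$ is called *planar*.

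Let $F$ be an ordered field. A nonzero function $\Gamma:2^{[k]}\to F$ is a *matchgate* if, whenever $X\triangle Y=\{p_1<\dots<p_l\}$,
$$
\sum_{i=1}^l(-1)^i\,\Gamma(X\triangle p_i)\,\Gamma(Y\triangle p_i)=0. \tag{1}
$$

**Theorem 1** (see [3]). *A nonzero function is a matchgate if and only if it equals $Z_{G,w}$ for a planar network with weights in $F$. The sets in its support have a common parity. A function with $\Gamma(\emptyset)=1$ is a matchgate if and only if there is a skew-symmetric matrix $A$ with $\Gamma(S)=\operatorname{Pf}A[S]$ for all $S$.*

For $f:2^{[k]}\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}f$ be the family of sets with finite value, assumed nonempty. In this setting M-convexity on a jump system takes the following form.

**(M-EXC)** For $X,Y\in\operatorname{dom}f$ and $i\in X\triangle Y$, some $j\in(X\triangle Y)\setminus i$ satisfies
$$f(X)+f(Y)\ge f(X\triangle ij)+f(Y\triangle ij).$$

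The cyclic exchange axiom is as follows.

**(C-EXC)** The sets in $\operatorname{dom}f$ have a common parity, and for all $S\subseteq[k]$ and $a<b<c<d$,
$$
\begin{aligned}
&\min\{f(S)+f(S\triangle abcd),\ f(S\triangle ac)+f(S\triangle bd)\}\\
&\qquad=\min\{f(S\triangle ab)+f(S\triangle cd),\ f(S\triangle ad)+f(S\triangle bc)\}.
\end{aligned}
$$

Let $K$ be the real closed field of Hahn series in a positive infinitesimal $\tau$, with real coefficients and real exponents. The least exponent defines a valuation, which satisfies $\operatorname{val}(a+b)=\min\{\operatorname{val}a,\operatorname{val}b\}$ for $a,b\ge0$. A *lift* of $f$ is a nonnegative matchgate $\Gamma$ with $\operatorname{val}\Gamma=f$.

**Lemma 2.** *Every planar function has a lift over $K$. Every function with a lift satisfies* (M-EXC) *and* (C-EXC).

*Proof.* The weights $w(e)=\tau^{c(e)}$ give a lift of $g_{G,c}$. In a vanishing sum the least valuation occurs at least twice, so (1), applied to $X\triangle i$ and $Y\triangle i$, gives (M-EXC). For $l=4$, identity (1) reads
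$$
\begin{aligned}
&\Gamma(S)\Gamma(S\triangle abcd)+\Gamma(S\triangle ac)\Gamma(S\triangle bd)\\
&\qquad=\Gamma(S\triangle ab)\Gamma(S\triangle cd)+\Gamma(S\triangle ad)\Gamma(S\triangle bc).
\end{aligned}
$$
Taking valuations gives (C-EXC). □

## 3 Basic Operations

We may assume that every terminal has an edge, since a terminal without one can be attached to an end of a new isolated edge.

The *twist* of $\Gamma$ by $X$ is the function $S\mapsto\Gamma(S\triangle X)$. It is realized by subdividing the terminal edges of $X$. Twists and cyclic rotations preserve all the classes in Section 2. We can also fix whether a terminal is used, and we can glue two networks along arcs of terminals. Both operations yield planar networks.

For an adjacent pair $P$, a subset $\pi\subseteq P$, and a scalar $t$, the *bridge* of weight $t$ sends $\Gamma$ to
$$
\Gamma'(S)=\begin{cases}\Gamma(S)+t\,\Gamma(S\triangle P)&\text{if }S\cap P=\pi,\\ \Gamma(S)&\text{otherwise.}\end{cases}
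$$
To realize the case $\pi=P$, subdivide both terminal edges twice and join the two inner new vertices by an edge of weight $t$. The other cases follow by twisting. A bridge is inverted by changing the sign of $t$. Hence, by Theorem 1, bridges preserve matchgates for every $t$. They preserve positive realizability for $t\ge0$.

For cost functions, the bridge of cost $t$ replaces $f(S)$ by $\min\{f(S),\,t+f(S\triangle P)\}$ when $S\cap P=\pi$.

**Lemma 3.** *For each $k$ there is a finite sequence of bridges which, with any positive weights, makes every nonnegative matchgate positive on its whole parity class. With any finite costs, it makes every function whose domain has constant parity finite on its whole parity class.*

*Proof.* Any two sets of equal parity are connected by flips of adjacent pairs. It therefore suffices to run through all bridges $2^k$ times. □

The following lemma is proved in Section 7.

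**Lemma 4.** *Let $\Gamma\ne0$ be a limit of real functions that are positively realizable with at most $N$ vertices. Then $\Gamma$ is positively realizable with at most $N$ vertices.*

## 4 Matchgates on Five Terminals

We begin with matchgates that vanish at the empty set. Let $v_1,\dots,v_5\in F^2$ satisfy $\Delta_{ij}=\det(v_i,v_j)>0$ for $i<j$. Let $\Gamma_0$ take the value $\Delta_{ij}$ at $ij$ and vanish elsewhere. It is a matchgate by the Plücker relations.

**Lemma 5.** *Suppose that $q_1,\dots,q_5\ge0$ satisfy*
$$
\sum_{j=1}^5(-1)^jq_jv_j=0. \tag{2}
$$
*Let $\Gamma$ agree with $\Gamma_0$, except that $\Gamma([5]\setminus j)=q_j$. Then $\Gamma$ is obtained from $\Gamma_0$ by five bridges of nonnegative weight.*

*Proof.* Any two of the $v_j$ are independent. Thus each extreme ray of the cone of nonnegative solutions of (2) has three nonzero entries. For $a<b<c$, the unique dependence up to scale is
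$$\Delta_{bc}v_a-\Delta_{ac}v_b+\Delta_{ab}v_c=0.$$
It gives a nonnegative solution exactly when $b-a$ and $c-b$ are odd, that is, when $abc$ is one of $123,234,345,145,125$. These sets are the complements of the five adjacent pairs $P$.

The bridge at $P$ with $\pi=P$ and weight $t$ adds $t(\Delta_{bc},\Delta_{ac},\Delta_{ab})$ to $(q_a,q_b,q_c)$, and changes no other value. So a decomposition of $q$ into extreme rays gives the required weights. □

**Theorem 6.** *There is a constant $N$ such that, over any real closed field, every nonnegative matchgate on at most five terminals is positively realizable with at most $N$ vertices.*

*Proof.* First let the field be $\mathbf R$. By adding unused terminals and twisting, we may assume that $k=5$ and that the support consists of even sets. By Lemma 4 it is enough to realize a dense set of such matchgates with a bounded number of vertices.

Lemma 3, with small weights, shows that matchgates positive on all even sets are dense. Positive scalar factors can be absorbed into the edges at one vertex, so we normalize $\Gamma(\emptyset)=1$. These matchgates then form an open set of skew-symmetric matrices $A=(a_{ij})$. Consider the four ratios
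$$
\Gamma(12\cup T)/\Gamma(T)\qquad(T=\emptyset,34,35,45).
$$
They are $a_{12}$ and $a_{12}+(a_{1d}a_{2c}-a_{1c}a_{2d})/a_{cd}$ for $T=cd$. These are distinct rational functions, so we may assume that their minimum $t$ is attained only once.

Apply the bridge with $P=\pi=12$ and weight $-t$. The result is a nonnegative matchgate that vanishes at exactly one even set, and the bridge of weight $t$ recovers $\Gamma$ from it. Twist the result to obtain a matchgate $\Gamma'$ whose vanishing even set is $\emptyset$.

The values $\Gamma'(ij)$ are positive and satisfy the Plücker relations. Hence $\Gamma'(ij)=\det(v_i,v_j)$ for some vectors $v_j$ and all $i<j$. Put $q_j=\Gamma'([5]\setminus j)$. Identity (1) with $X=\{i\}$ and $Y=[5]$ becomes
$$\sum_j(-1)^jq_j\det(v_j,v_i)=0.$$
This holds for every $i$, which gives (2). By Lemma 5 it remains to realize $\Gamma_0$. Postnikov's theorem [16], in its matching form [13], states that one fixed planar bipartite network with variable positive weights realizes, up to scale, every positive Plücker vector of a given rank and size. This completes the proof over $\mathbf R$.

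After loops are deleted and parallel edges are merged, there are only finitely many networks with at most $N$ vertices. The assertion is therefore a first-order sentence about ordered fields, and Tarski's principle extends it to all real closed fields. □

In particular, the function on three terminals that equals $1$ on even sets and $0$ on odd sets is positively realizable. Gluing copies along a path, and twisting if necessary, we obtain the indicator of either parity class on any number $r\ge3$ of terminals. We call these networks *parity networks*.

## 5 M-convex Functions on Five Terminals

In this section we construct lifts. To handle infinite values at the end, we also use the field $K'$ of Hahn series with real exponents and coefficients in $K$. It has a valuation onto $\mathbf R^2$, ordered lexicographically, under which $K$ has the values $\{0\}\times\mathbf R$. Both $K$ and $K'$ have residue field $\mathbf R$.

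In Lemmas 7–9, $F$ is $K$ or $K'$, and $f$ is a function on the even subsets of $[5]$ that satisfies (C-EXC). Its finite values lie in the value group of $F$.

**Lemma 7.**

(a) *Bridges preserve* (C-EXC) *on five terminals.*

(b) *Suppose that $f$ is finite and that, for some adjacent pair $P$ and some $\pi\subseteq P$, the maximum*
$$t=\max\{f(S)-f(S\triangle P)\mid S\cap P=\pi\}$$
*is attained at a unique even set $S_0$. Change $f(S_0)$ to $+\infty$. The resulting function $f'$ satisfies* (C-EXC), *and the bridge of cost $t$ sends $f'$ to $f$.*

*Proof.* By symmetry let $P=\pi=12$. For even $T\subseteq345$, put $\bar T=345\setminus T$ and
$$
u_T=f(T),\quad v_T=f(12\cup T),\quad x_T=f(1\cup\bar T),\quad y_T=f(2\cup\bar T).
$$
Axiom (C-EXC) consists of ten equations. Four of them are
$$
\min_{T\in\{\emptyset,35\}}(p_T+z_T)=\min_{T\in\{34,45\}}(p_T+z_T)
\qquad(p\in\{u,v\},\ z\in\{x,y\}). \tag{3}
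$$
The other six have the form
$$
\min\{u_T+v_{T'},\alpha\}=\min\{u_{T'}+v_T,\beta\}\qquad(T\ne T'), \tag{4}
$$
where $\alpha$ and $\beta$ depend only on $x$ and $y$.

(a) The bridge replaces $v$ by $\min\{v,t+u\}$. Equation (3) for this vector follows from (3) for $u$ and $v$. In (4), both sides acquire the same new term $t+u_T+u_{T'}$.

(b) Write $S_0=12\cup T_0$. It suffices to show that no term containing $v_{T_0}$ attains the minimum in its equation. In (4) we have $u_T+v_{T_0}>u_{T_0}+v_T$. For (3), the equation with $p=u$ provides $T\ne T_0$ with $u_T+z_T\le u_{T_0}+z_{T_0}$. Then
$$v_T+z_T<t+u_T+z_T\le v_{T_0}+z_{T_0}.$$
The last assertion follows from the definition of $t$. □

The next lemma describes the functions from which no bridge can be removed in this way. Put $\sigma_i(S)=-1$ for $i\in S$ and $\sigma_i(S)=1$ otherwise.

**Lemma 8.** *Suppose that $f$ is finite and that Lemma 7(b) applies to no pair $(P,\pi)$. Then, after a rotation, $f$ is an affine function plus a multiple of $\sigma_1\sigma_2$.*

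*Proof.* The sixteen characters of the group of even subsets are $1$, the $\sigma_i$, and the $\sigma_i\sigma_j$. Hence $f$ is an affine function plus $\sum_{i<j}J_{ij}\sigma_i\sigma_j$. Put $J_{ji}=J_{ij}$, and let $H$ be the graph on $[5]$ whose edges are the pairs with $J_{ij}\ne0$.

Fix an adjacent pair $P=ij$ and the values of $\sigma_i$ and $\sigma_j$, and put $s=\sigma_i\sigma_j$. On the four sets with these values, $f(S)-f(S\triangle P)$ is a constant plus
$$2\sigma_i\sum_{c\notin P}(J_{ic}+sJ_{jc})\sigma_c.$$
By assumption its maximum occurs at least twice. So does its minimum, as we see by reversing both signs. The displayed expression has mean zero, so its values are $h,h,-h,-h$ for some $h$. On these four sets the $\sigma_c$ are, up to sign, the three nontrivial characters of a group of order four. Consequently, for each $s=\pm1$, at most one of the coefficients $J_{ic}+sJ_{jc}$ is nonzero.

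Let $N(P)$ be the set of neighbors of $P$ in $H$ outside $P$. Each $c\in N(P)$ gives a nonzero coefficient for some $s$. If $c$ is adjacent to only one member of $P$, it does so for both values of $s$. Thus $|N(P)|\le2$, and equality requires each of the two neighbors to be adjacent to both members of $P$.

Suppose that $|N(12)|=2$. One of the pairs $34$ and $45$ has exactly one member in $N(12)$. That pair has the neighbors $1$ and $2$, each adjacent to only one of its members, which is impossible. By rotation, $|N(P)|\le1$ for every adjacent pair $P$.

If $H$ contains a diagonal of the pentagon, say $13$, this bound for $P=12,23,34,51$ excludes every other edge. Otherwise $H$ consists of sides of the pentagon. No two of them are disjoint, because $12$ and $34$ would give $|N(23)|=2$. After a rotation, therefore, the edge set of $H$ is $\{13\}$ or a subset of $\{12,23\}$.

In both cases, (C-EXC) for $S=\emptyset$ and $abcd=1234$ gives
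$$J_{13}-|J_{12}+J_{23}|=-J_{13}-|J_{12}-J_{23}|.$$
This excludes the first case. In the second it forces $J_{12}=0$ or $J_{23}=0$. □

**Lemma 9.** *If $f(\emptyset)=+\infty$ and $f$ is finite on all other even sets, then $f$ has a lift over $F$.*

*Proof.* Choose positive elements $\Delta_{ij}$ of valuation $f(ij)$ for $ij=12,13,14,15,23,34,45$. There are vectors $v_1,\dots,v_5\in F^2$ with these determinants. The Plücker relations express $\Delta_{24}$, $\Delta_{35}$, and $\Delta_{25}$, in this order, without subtraction. So these determinants are positive, and (C-EXC) shows that they have the prescribed valuations.

Choose $Q_j>0$ of valuation $f([5]\setminus j)$, and put $z_j=(-1)^jQ_jv_j$. For fixed $i$, the signs of $\det(z_j,z_i)$ alternate as $j$ runs through $[5]\setminus i$. Axiom (C-EXC) on these four terminals says that the least valuation of these determinants is attained with both signs.

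Choose $a,b$ minimizing $\operatorname{val}\det(z_a,z_b)$, and use $z_a,z_b$ as a basis. By Cramer's rule all coordinates of the $z_j$ have nonnegative valuation. Their residues $\bar z_j$ span $\mathbf R^2$. Whenever $\bar z_i\neq0$, the functional $\det(\,\cdot\,,\bar z_i)$ takes both signs on the $\bar z_j$.

It follows that no nonzero linear functional is nonnegative on all the $\bar z_j$. Indeed, the cone of such functionals would have an extreme ray, and this ray would vanish on some nonzero $\bar z_i$. By Stiemke's lemma, $\sum_jc_j\bar z_j=0$ for some positive reals $c_j$.

Keep $c_j$ for $j\ne a,b$, and solve $\sum_jc_jz_j=0$ for $c_a,c_b\in F$. Their residues are unchanged, so every $c_j$ is positive and has valuation zero. Lemma 5 with $q_j=c_jQ_j$ now gives a lift. □

**Theorem 10.** *Let $k\le5$. For $f:2^{[k]}\to\mathbf R\cup\{+\infty\}$ with nonempty domain, the following are equivalent.*

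(i) *$f$ is planar.*

(ii) *$f$ has a lift over $K$.*

(iii) *$f$ satisfies* (C-EXC).

*When they hold, $f$ is induced by a planar network with at most $N$ vertices, where $N$ is the constant in Theorem 6.*

*Proof.* Lemma 2 gives (i) ⇒ (ii) ⇒ (iii). If (ii) holds, realize the lift by Theorem 6 and take the valuations of the weights as costs. This gives (i) and the bound.

Assume (iii). By adding unused terminals and twisting, we may assume that $k=5$ and that the domain consists of even sets.

First suppose that $f$ is finite on all even sets, with values in the value group of $K$ or $K'$. If Lemma 7(b) applies, we lift $f'$ by Lemma 9, after a twist. A bridge whose weight is positive and has valuation $t$ then gives a lift of $f$. Otherwise Lemma 8 applies. Glue an even parity network on $\{1,2,*\}$ to one on $\{*,3,4,5\}$. The edge $*$ is used exactly when $\sigma_1\sigma_2=-1$. Scaling this edge, the terminal edges, and the whole function by positive elements of suitable valuations gives a lift.

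Now let $f$ be arbitrary, and regard its finite values as elements of $\{0\}\times\mathbf R$. Apply the bridges of Lemma 3, all with cost $(1,0)$. By Lemma 7(a), the resulting finite function satisfies (C-EXC). It agrees with $f$ on $\operatorname{dom}f$ and has positive first coordinate on the other even sets. Lift it over $K'$ and take the constant terms of the resulting series. Taking constant terms is a ring homomorphism on series with nonnegative exponents, so we obtain a lift of $f$ over $K$. □

## 6 Six or More Terminals

Planarity imposes the following inequalities.

**Lemma 11.** *If $Z$ is positively realizable and $g$ is planar, both on six terminals, then*
$$
Z(\emptyset)Z([6])\le\sum_{P\in\{12,23,34\}}Z(P)\,Z([6]\setminus P), \tag{5}
$$
$$
g(\emptyset)+g([6])\ge\min_{P\in\{12,23,34\}}\{g(P)+g([6]\setminus P)\}. \tag{6}
$$

*Proof.* Let $\partial M=\emptyset$ and $\partial M'=[6]$. The edge set $M\triangle M'$ consists of cycles and three disjoint paths joining the terminals. The paths do not cross, so their ends form one of the pairings
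$$12|34|56,\quad16|23|45,\quad12|36|45,\quad14|23|56,\quad16|25|34.$$
Each pairing contains some $P\in\{12,23,34\}$. Switching $M$ and $M'$ along the path with ends $P$ gives perfect matchings with boundaries $P$ and $[6]\setminus P$. It preserves the product of the weights and the sum of the costs. For fixed $P$ this map is injective, because a second switch undoes it. Both inequalities follow. □

Consider the matchgate $\Gamma_*(S)=\operatorname{Pf}A[S]$ given by
$$
A=\begin{pmatrix}
0&0&1&1&2&3\\
0&0&1&1&1&1\\
-1&-1&0&0&0&1\\
-1&-1&0&0&2&4\\
-2&-1&0&-2&0&2\\
-3&-1&-1&-4&-2&0
\end{pmatrix}.
$$
Its values on two-element sets are the entries above the diagonal. Its values on four-element sets, computed from $a_{ij}a_{lm}-a_{il}a_{jm}+a_{im}a_{jl}$ for $i<j<l<m$, are shown in Table 2.

Table 2: Values of $\Gamma_*$ on four-element sets.

| $S$ | $\Gamma_*(S)$ | $S$ | $\Gamma_*(S)$ | $S$ | $\Gamma_*(S)$ |
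|---|---|---|---|---|---|
| 1234 | 0 | 1256 | 1 | 2345 | 2 |
| 1235 | 1 | 1345 | 2 | 2346 | 3 |
| 1236 | 2 | 1346 | 3 | 2356 | 1 |
| 1245 | 1 | 1356 | 0 | 2456 | 0 |
| 1246 | 2 | 1456 | 0 | 3456 | 2 |

Expansion along the first row gives
$$\Gamma_*([6])=0\cdot2-1\cdot0+1\cdot1-2\cdot3+3\cdot2=1.$$
Thus $\Gamma_*$ is nonnegative, and
$$
\Gamma_*(\emptyset)=\Gamma_*([6])=1,\qquad\Gamma_*(12)=\Gamma_*(1456)=\Gamma_*(34)=0. \tag{7}
$$

**Theorem 12.** *Let $k\ge6$.*

(a) *Among the real matchgates on $k$ terminals that are positive on all even sets, there is a nonempty open set containing no positively realizable function.*

(b) *There is an M-convex function on $k$ terminals that is finite on all even sets, has a lift over $K$, and satisfies* (C-EXC), *but is not planar.*

*Proof.* Inequalities (5) and (6) also hold for networks with more than six terminals, since the extra terminal edges can be deleted. Extend $\Gamma_*$ by unused terminals, and apply the bridges of Lemma 3 with a common weight $t$.

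For (a), take $t>0$ real and small. By (7) the result violates (5), and so do all nearby matchgates.

For (b), take $t=\tau$ and let $f$ be the valuation of the result. Then $f$ is zero on the support of $\Gamma_*$, and is finite and at least one on the other even sets. By (7) it violates (6). The remaining assertions follow from Lemma 2. □

By Theorems 6 and 10, these examples cannot be obtained by planar composition of nonnegative matchgates, or of functions satisfying (C-EXC), on at most five terminals each.

We next measure the failure for many terminals. Let $\Gamma_m$ be the nonnegative matchgate on $6m$ terminals defined by the block diagonal matrix with $m$ blocks equal to $A$. Let $\nu_m$ be the probability distribution proportional to $\Gamma_m$. It is the product of $m$ copies of $\nu_1$.

**Theorem 13.** *There is a constant $0<\theta<1$ such that the following hold for every $m\ge1$.*

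(a) *Every positively realizable probability distribution $\mu$ on $2^{[6m]}$ satisfies*
$$\sum_S\sqrt{\mu(S)\nu_m(S)}\le\theta^m.$$
*In particular, its total variation distance from $\nu_m$ is at least $1-\theta^m$.*

(b) *If a planar network of any size with real weights satisfies $Z_{G,w}=\Gamma_m$, then*
$$\sum_SZ_{G,w}(S)\le\theta^{2m}\sum_SZ_{G,|w|}(S).$$

*Proof.* Consider the nonnegative functions $\lambda$ on the even subsets of $[6]$ that have total mass at most one and satisfy (5). They form a compact set that does not contain $\nu_1$. By the equality case of the Cauchy–Schwarz inequality, the maximum $\theta$ of $\sum_S\sqrt{\lambda(S)\nu_1(S)}$ on this set is less than one.

(a) Let $\lambda$ be the marginal of $\mu$ on the first six terminals, restricted to even sets. We claim that $\lambda$ is zero or positively realizable. For $m=1$ this is clear. For $m>1$, glue a parity network to the other terminals, with the same parity as the support of $\mu$. The resulting network has partition function $\lambda$. Hence $\lambda$ satisfies (5).

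If $\lambda(S)>0$, the conditional distribution $\mu_S$ on the other terminals is also positively realizable. Induction on $m$ gives
$$
\sum_X\sqrt{\mu(X)\nu_m(X)}
=\sum_{S:\lambda(S)>0}\sqrt{\lambda(S)\nu_1(S)}\ \sum_T\sqrt{\mu_S(T)\nu_{m-1}(T)}
\le\theta^m.
$$
The distance bound follows from $\min\{a,b\}\le\sqrt{ab}$.

(b) Apply (a) to the distribution proportional to $Z_{G,|w|}$. Since $Z_{G,|w|}\ge\Gamma_m$ pointwise, the sum in (a) is at least
$$\Bigl(\sum_S\Gamma_m(S)\Big/\sum_SZ_{G,|w|}(S)\Bigr)^{1/2}.\qquad\square$$

Adding (6), or other conditions on a bounded number of variables, cannot give a characterization for all $k$. This follows from a dimension argument of a kind familiar for valuated matroids [8].

**Proposition 14.** *For every $d\ge2$ there is a function that is not planar, but that becomes planar whenever all but $d$ of its variables are fixed.*

*Proof.* For large $k$, a greedy choice gives more than $1+\binom k2$ even subsets of $[k]$ at pairwise distance greater than $d$. Assign to them positive values that are linearly independent over $\mathbf Q$. Let $f$ be zero on the other even sets and infinite on odd sets.

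Elements of $K$ with linearly independent valuations are algebraically independent. By Theorem 1 and twisting, the values of a matchgate generate a field of transcendence degree at most $1+\binom k2$ over $\mathbf Q$. So $f$ has no lift and is not planar.

After all but $d$ variables are fixed, at most one chosen set remains. Up to a twist, the restriction has some value $h\ge0$ at $\emptyset$ and is zero on the other even sets. To realize it, start with a network of cost zero whose only boundary set is $12$. Bridges of cost zero with $\pi\ne\emptyset$ produce exactly the nonempty even sets. Finish with the bridge of cost $h$ at $P=12$ and $\pi=\emptyset$. □

## 7 Proof of Lemma 4 for Limits of Networks

We first express a limit as a sum over minimum-cost matchings. We then remove the minimality condition by shrinking odd sets.

### 7.1 Limits of weights

Passing to a subsequence, we may assume that $Z_{G,w_n}\to\Gamma$ for a fixed network $G$. The weights of the individual perfect matchings are bounded, so we may assume that they converge too. Let $\mathcal M$ be the family of perfect matchings with positive limit. It is nonempty because $\Gamma\ne0$.

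Put $\ell_n=\log w_n$. Let $\ell'_n$ be the orthogonal projection of $\ell_n$ onto the span of the incidence vectors of $\mathcal M$. Then $\ell'_n$ converges to a vector $\ell$. For large $n$, the cost vector $c=\ell'_n-\ell_n$ has total zero on each member of $\mathcal M$ and a positive total on every other perfect matching. With $w=\exp\ell$ we obtain
$$
\Gamma(S)=\sum_{M\in\mathcal M,\ \partial M=S}\ \prod_{e\in M}w(e), \tag{8}
$$
where $\mathcal M$ is the family of $c$-minimum perfect matchings, the minimum being taken over all boundary sets.

### 7.2 Shrinking odd sets

We show by induction on the number of vertices that every function of the form (8), with $w>0$, is positively realizable without additional vertices. Delete the edges that belong to no member of $\mathcal M$. If every remaining perfect matching belongs to $\mathcal M$, we are done.

Otherwise we use the matching polytope theorem of Edmonds [5]. It implies that the convex hull of the perfect matchings is described by
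$$
x\ge0,\qquad x(\delta(v))=1\ \text{ for each vertex }v,\qquad x(\delta(B))\ge1\ \text{ for each odd vertex set }B,
$$
where the cuts include terminal edges. To see this, regard the terminals as vertices of degree one that need not be covered. The odd-set constraints containing such a vertex are redundant.

The family $\mathcal M$ spans a proper face on which no coordinate vanishes identically. Hence there is an odd set $B$ such that every member of $\mathcal M$ has exactly one edge in $\delta(B)$, while some perfect matching has more.

Each odd component of $G[B]$ needs a matching edge leaving it, so there is exactly one odd component. No member of $\mathcal M$ has an edge leaving an even component, so no such edge remains in $G$. We may therefore replace $B$ by its odd component without changing $\delta(B)$. Then $G[B]$ is connected and $|B|\ge3$.

Contract $B$ to one vertex. This preserves planarity and the order of the terminals. For $e\in\delta(B)$ with end $b\in B$, consider the minimum-cost perfect matchings of $G[B\setminus b]$. They exist because $e$ belongs to a member of $\mathcal M$. Add their common cost to $c(e)$, and multiply $w(e)$ by the sum of their weights.

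A member of $\mathcal M$ is precisely a minimum-cost perfect matching of the contracted network, extended inside $B$ by one of these matchings. Thus (8) is unchanged, and the induction hypothesis applies. This proves Lemma 4. □
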